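# A QUASI-POLYNOMIAL LINEAR PROGRAM THAT IMPLIES ALL BLENDING INEQUALITIES FOR EQUIPROBABLE RANDOM RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blending produces cuts for a joint chance constraint with random right-hand sides by aggregating its $d$ rows into a single mixing set. How to find the blending proportions efficiently was left open when the procedure was introduced. We show that finding them is NP-hard, and that the closure of all blending inequalities can have extension complexity $2^{\Omega(d/\log d)}$. Our main result is that the search can be avoided. For $n$ equally likely scenarios we construct one valid linear formulation, of size $n^{O(\log n\,\log(nd))}$, that implies every valid inequality of every blended mixing set with a cardinality constraint. The implication is exact, and the size does not depend on the magnitudes of the data. With $k$ distinct scenario probabilities, the same holds for the knapsack constraint at an additional factor of $(n+1)^k$. For arbitrary probabilities no such formulation of quasi-polynomial size exists in general, but one still implies all blending inequalities that use the knapsack only through a cardinality bound and a quantile bound.

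**Key words:** Mixed-integer programming, chance constraints, mixing sets, blending, extended formulations, sorting networks.

## 1. Introduction

The deterministic equivalent of a joint chance constraint with finitely many right-hand-side scenarios contains one mixing set for each row. The rows share their binary variables and a knapsack constraint, which is a cardinality constraint when the scenarios are equally likely. To capture the interaction between rows, Küçükyavuz (2012) proposes *blending*: take a nonnegative combination of the rows, with proportions $\beta$, and use the valid inequalities of the resulting mixing set. She gives a sufficient condition for useful proportions in the case of two rows, and asks for an efficient way to find $\beta$.

In this paper, we answer this question in two parts. Deciding whether some $\beta$ yields a violated inequality is NP-hard, and the set cut out by all blending inequalities can require extended formulations of exponential size. Nevertheless, for equal probabilities, a linear program of quasi-polynomial size lies between that set and the convex hull of feasible solutions. It is at least as strong as the convex hulls of all blending sets taken together, and constructing it requires neither a choice of $\beta$ nor a description of their facets.

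Günlük and Pochet (2001) and Atamtürk et al. (2000) describe the convex hull of the basic mixing set. Increasingly general inequalities for a mixing set with a cardinality or knapsack constraint are given by Luedtke et al. (2010), Küçükyavuz (2012), Abdi and Fukasawa (2016), Zhao et al. (2017) and Davarnia and Rahimian (2025). Each of these single-row families can be applied to a blend. Luedtke (2014) generates mixing inequalities in directions obtained from scenario subproblems. Kılınç-Karzan et al. (2022) study several mixing sets linked by one given aggregated bound.

Closest to our subject, Xie and Ahmed (2018) study the closure of all quantile cuts, which are projections of mixing inequalities, and prove that separating these cuts is NP-hard in general. For fixed $d$, the convex hull itself has a disjunctive formulation of size $n^{O(d)}$ (cf. Sen, 1992). When $d$ is part of the input, we know of no earlier formulation of subexponential size that implies all blending inequalities.

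Our construction uses several known tools. Goemans (2015) builds extended formulations from sorting networks. The link between the games of Karchmer and Wigderson (1990) and nonnegative factorizations is due to Hrubeš (2012) and Göös et al. (2018). Bazzi et al. (2018) use it to imply the knapsack cover inequalities approximately, and Fiorini et al. (2021) use it to imply inequalities of bounded pitch. We apply the linearization of Sherali and Adams (1990) to variables that record routes through a sorting network. The main difficulty is to obtain exact implications for coefficients spread over arbitrarily many scales. This is resolved in Section 5.4.

Write $[i,j]$ for the set of integers from $i$ to $j$, and $\alpha(S)$ for $\sum_{i\in S}\alpha_i$. Let the random vector $\xi$ take the values $\mathbf h^i=(h_{1i},\dots,h_{di})\ge \mathbf 0$ with probabilities $\pi_i>0$, $i\in[1,n]$, where $n\geq 2$. For $0\le\tau<1$, the program $\min\{c^\top x: x\in X,\ P(Ax\ge\xi)\ge1-\tau\}$ is equivalent to minimizing $c^\top x$ subject to $x\in X$ and $(Ax,z)\in\mathcal F$, where

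$$\mathcal F=\Big\{(y,z)\in\mathbb R^d_+\times\{0,1\}^n:\ \sum_{i=1}^n\pi_iz_i\le\tau,\quad y\ge\mathbf h^i(1-z_i),\ i\in[1,n]\Big\}.$$

Scenario $i$ is *satisfied* if $z_i=0$. The *size* of an extended formulation is its number of inequalities. The *extension complexity* of a set is the least size of an extended formulation for it.

**Outline.** Section 2 defines the blending closure, and Section 3 establishes its complexity. In Section 4, we construct the formulation and state the main theorem, which is proved in Section 5. Section 6 treats arbitrary probabilities. Section 7 concludes.

## 2. Blending sets and their closure

For $\beta\in\mathbb R^d_+$, put $H_i=\beta^\top\mathbf h^i$. The *blending set* with proportions $\beta$ is

$$\mathcal K^\beta=\Big\{(y',z)\in\mathbb R_+\times\{0,1\}^n:\ \sum_{i=1}^n\pi_iz_i\le\tau,\quad y'\ge H_i(1-z_i),\ i\in[1,n]\Big\}.$$

A *blending inequality* is any valid inequality for some $\mathcal K^\beta$, with $\beta^\top y$ substituted for $y'$. The *blending closure* is

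$$\mathcal B=\{(y,z):(\beta^\top y,z)\in\operatorname{conv}(\mathcal K^\beta)\text{ for all }\beta\in\mathbb R^d_+\}.$$

It contains $\operatorname{conv}(\mathcal F)$. Taking unit vectors for $\beta$ shows that the points of $\mathcal B$ with integral $z$ are exactly those of $\mathcal F$.

Let $q_\beta$ be the largest number $q$ such that the scenarios with $H_i\ge q$ have total probability greater than $\tau$. Then $y'\ge q_\beta$ on $\mathcal K^\beta$. For scenarios $i_1,\dots,i_a$ with $H_{i_1}\ge\dots\ge H_{i_a}\ge q_\beta$, the *strengthened mixing inequality* of Luedtke et al. (2010) is

$$\beta^\top y+\sum_{j=1}^a(H_{i_j}-H_{i_{j+1}})z_{i_j}\ge H_{i_1},\qquad H_{i_{a+1}}:=q_\beta. \tag{1}$$

Let $\mathcal B^{\rm mix}\supseteq\mathcal B$ be the set defined by $\mathbf 0\le z\le\mathbf 1$ and inequalities (1) for all $\beta$. With equal probabilities, the knapsack constraint becomes $\sum_iz_i\le p=\lfloor n\tau\rfloor$, and $q_\beta$ is the $(p+1)$st largest of the $H_i$.

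## 3. Complexity of the blending closure

We first show that neither closure can be handled directly. The first statement is an analogue, for right-hand-side uncertainty and the $(y,z)$ space, of the hardness result of Xie and Ahmed (2018).

**Theorem 1.** *The following hold for both $\mathcal B$ and $\mathcal B^{\rm mix}$, even when the probabilities are equal, $\tau=1/2$, and all $h_{ti}\in\{0,1\}$.*

*(i) It is NP-hard to decide whether a given rational point lies outside the closure.*

*(ii) For infinitely many $d$, there is an instance with $n=O(d^3)$ in which the closure has extension complexity $2^{\Omega(d/\log d)}$.*

*Proof.* Take a graph with vertex set $[1,d]$ and $m$ edges, and an integer $r\in[1,d]$. Create $m+1$ copies of each unit vector, and the incidence vector of each edge. These are the $g=d(m+1)+m$ *graph scenarios*. Put $f=r(m+1)+m$, and add $g+2$ copies of $\mathbf 1$ and $2f$ copies of $\mathbf 0$. Then $n=2p$ with $p=g+f+1$. Moreover, $q_\beta\ge1$ if and only if at least $f$ graph scenarios have $H_i\ge1$.

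Fix $z=\frac12\mathbf 1$. Inequality (1), with the single scenario $\mathbf 1$, gives $\beta^\top y\ge\frac12(\beta^\top\mathbf 1+q_\beta)$. This bound is attained in $\operatorname{conv}(\mathcal K^\beta)$ by averaging the solution that violates the $p$ largest scenarios with the one that violates the other $p$. Hence $(y,\frac12\mathbf 1)$ belongs to either closure if and only if $2y-\mathbf 1$ belongs to

$$\mathcal Y=\{\zeta\ge\mathbf 0:\beta^\top\zeta\ge1\text{ for all }\beta\in\Omega\},\qquad \Omega=\{\beta\ge\mathbf 0:q_\beta\ge1\}.$$

Every $\beta\in\Omega$ has at least $r$ entries that are at least 1, because $(r-1)(m+1)+m<f$. If $\mathbf 1^\top\beta<r+1$, it has exactly $r$ such entries, and so all edge scenarios must have $H_i\ge1$. These $r$ vertices then cover all edges, since an edge missing them would contribute a further 1 to $\mathbf 1^\top\beta$. Conversely, the incidence vector of a vertex cover of size $r$ lies in $\Omega$. Thus $\mathbf 1/(r+1)\notin\mathcal Y$ if and only if the graph has a vertex cover of size $r$. This proves (i).

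For (ii), note that $\Omega$ is a finite union of polyhedra with recession cone $\mathbb R_+^d$. By blocking duality (Schrijver, 1986, Section 9.2),

$$\operatorname{conv}(\Omega)=\{\beta\ge\mathbf 0:\min_{\zeta\in\mathcal Y}\beta^\top\zeta\ge1\}.$$

An extended formulation of size $s$ for either closure gives one of size at most $s$ for $\mathcal Y$. Dualizing the minimization, as in Martin (1991), gives one of size at most $s+d+1$ for $\operatorname{conv}(\Omega)$. The face $\mathbf 1^\top\beta=r$ of this polyhedron is the convex hull of the vertex covers of size $r$.

Göös et al. (2018) construct graphs on $r$ vertices whose stable set polytopes have extension complexity $2^{\Omega(r/\log r)}$. Add $r$ isolated vertices to such a graph, so that $d=2r$. The face then projects onto the vertex cover polytope of the original graph, which is affinely isomorphic to its stable set polytope. □

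## 4. A formulation that implies all blending inequalities

Suppose that the probabilities take $k$ distinct values. Number the scenarios so that the classes $G_1,\dots,G_k$ of equal probability are intervals. Whether $z$ satisfies the knapsack constraint depends only on its *count vector* $\kappa$, where $\kappa_g$ is the number of satisfied scenarios in $G_g$. There are at most $(n+1)^k$ feasible count vectors, and all are nonzero because $\tau<1$. We build one system for each of them, and keep $\kappa$ fixed until the systems are combined.

### 4.1. Level variables

As in Luedtke et al. (2010), we split each row into levels. For row $t$, order the scenarios so that $h_{t[1]_t}\ge\dots\ge h_{t[n]_t}$. Put $\Delta_{tj}=h_{t[j]_t}-h_{t[j+1]_t}$, where $h_{t[n+1]_t}=0$.

Let $E=[1,d]\times[1,n]$ and $N=|E|=nd$. Scenario $i$ *covers* $(t,j)\in E$ if $i\in\{[1]_t,\dots,[j]_t\}$. Denote by $E_i$ the set of elements that it covers. The variable $\eta_e$ indicates that some satisfied scenario covers $e$, so that feasible solutions obey $y_t\ge\sum_j\Delta_{tj}\eta_{tj}$. Given $\beta$, the weights $w_{tj}=\beta_t\Delta_{tj}$ satisfy

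$$w\ge\mathbf 0,\qquad w(E_i)=H_i,\qquad \beta^\top y\ge w^\top\eta. \tag{2}$$

### 4.2. Routes in a sorting network

A *comparator* on wires $i<j$ puts the smaller of their values on $i$ and the larger on $j$. Ajtai et al. (1983) construct, in polynomial time, a network that sorts any $n$ inputs with $O(\log n)$ layers of disjoint comparators. Use one such network on each class. Together they form a network on the wires $[1,n]$ with $\Lambda=O(\log n)$ layers.

Feed $z$ into this network, and call a wire *occupied* when it carries 0. After the last layer, the set $O_\kappa$ of occupied wires consists of the first $\kappa_g$ wires of each class $G_g$.

Each layer has the following *steps*. Each step has a condition on the wires just before that layer.

- A wire $i$ with no comparator has an *idle* step $i\to i$. Its condition is that $i$ is occupied.
- A comparator on $i<j$ has two *solo* steps, $i\to i$ and $j\to i$. The condition is that the starting wire is occupied and the other wire is not.
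- It also has two *straight* steps, $i\to i$ and $j\to j$, and two *crossed* steps, $i\to j$ and $j\to i$. The condition is that both wires are occupied.

A *route* is a sequence of steps in consecutive layers, each starting on the wire where the previous one ends. We also allow routes $(\ell,i)$ of length zero, whose condition is that wire $i$ is occupied after $\ell$ layers. A route is *full* if it crosses all layers. Its starting wire is then a scenario, called its *origin*. The set $V$ of routes has at most $n(\Lambda+1)^23^\Lambda=n^{O(1)}$ members. For $\gamma\in V$, the variable $v_\gamma$ indicates that all conditions of $\gamma$ hold. In particular, $v_{(0,i)}=1-z_i$.

A *setting* $\sigma$ declares every comparator to be straight or crossed. A step *agrees* with $\sigma$ if it is idle, solo, or of the declared type. Consider the *route equations*

$$v_\gamma=\sum_{\epsilon}v_{\gamma\epsilon},\qquad v_\gamma=\sum_{\epsilon}v_{\epsilon\gamma},\qquad v_{(\Lambda,r)}=\begin{cases}1&r\in O_\kappa\\0&r\notin O_\kappa.\end{cases} \tag{3}$$

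The first equation is imposed when $\gamma$ does not end after the last layer, and sums over the agreeing steps that extend $\gamma$ forward. The second is imposed when $\gamma$ does not start before the first layer, and sums over the agreeing steps that extend it backward. Both are imposed for every setting. Each involves at most one comparator, so there are $O(|V|)$ distinct equations.

These equations hold for every $z$ with count vector $\kappa$. Indeed, if $v_\gamma=0$, all terms vanish. If $v_\gamma=1$, then $\gamma$ starts and ends on occupied wires. Exactly one agreeing step with a true condition leaves an occupied wire, and exactly one enters it.

For affine forms in $v$, write $\equiv$ for equality modulo (3). The next lemma shows that this single system matches the satisfied scenarios to $O_\kappa$ in a way that respects any given order.

**Lemma 2.** *For every linear order of the scenarios, there is a set $\Gamma$ of full routes with the following properties.*

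*(i) The sum of $v_\gamma$ over the routes of $\Gamma$ with origin $i$ is $\equiv v_{(0,i)}$.*

*(ii) The sum over the routes of $\Gamma$ ending on wire $r$ is $\equiv1$ if $r\in O_\kappa$, and $\equiv0$ otherwise.*

*(iii) If a route of $\Gamma$ ends on the $r$th wire of $G_g$, then its origin lies in $G_g$ and has rank at least $r$ among the scenarios of $G_g$.*

*Proof.* Run the network with the ranks of the scenarios as keys. Let $\sigma$ declare a comparator crossed exactly when it exchanges its keys. Let $\Gamma$ consist of the full routes whose steps all agree with $\sigma$.

Repeated forward extension in (3) gives (i), and repeated backward extension gives (ii). Along a route of $\Gamma$, the key on the current wire never increases: a solo step moves to the smaller of two keys, and every other step follows its key. The $r$th wire of $G_g$ ends with the $r$th smallest key of that class, which gives (iii). □

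### 4.3. The formulation

For $S\subseteq V$, write $v^S=\prod_{\gamma\in S}v_\gamma$, and reduce all products by $v_\gamma^2=v_\gamma$. Introduce real variables $L(v^S)$ and $L(v^S\eta_e)$ for $|S|\le D$ and $e\in E$, and extend $L$ linearly. We call $L$ a *functional of order $D$* if, for all $e\in E$,

$$L(v^S)\ge0,\quad L(v^S\eta_e)\ge0\qquad\text{for }|S|\le D, \tag{4}$$

$$L(v^S\psi)=L(v^S\psi\,\eta_e)=0\qquad\text{for }|S|\le D-1\text{ and each equation }\psi=0\text{ of (3)}, \tag{5}$$

$$L(v^S(\eta_e-1))\ge0\qquad\text{if }|S|\le D\text{ and }S\text{ contains a full route whose origin covers }e. \tag{6}$$

We do not require $L(1)=1$. Put

$$\rho=\lceil\log_2(n^3d)\rceil,\qquad D^*=2+3\rho\lceil\log_2n^2\rceil .$$

Let $\mathcal R$ be the set of $(y,z)$ for which there are functionals $L_\kappa$ of order $D^*$, one for each feasible count vector, such that

$$\sum_\kappa L_\kappa(1)=1,\qquad 1-z_i=\sum_\kappa L_\kappa(v_{(0,i)}),\qquad y_t\ge\sum_\kappa\sum_{j=1}^n\Delta_{tj}L_\kappa(\eta_{tj}) \tag{7}$$

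for all $i$ and $t$.

**Theorem 3.** *Suppose that the scenario probabilities take $k$ distinct values. Then*

$$\operatorname{conv}(\mathcal F)\subseteq\mathcal R\subseteq\mathcal B.$$

*The system (4)–(7) has at most $(n+1)^k\,n^{O(\log n\log(nd))}$ variables and constraints. For rational data, it can be written down in time polynomial in this bound and the input length.*

The size bound is immediate, since each functional needs $N|V|^{O(D^*)}$ variables and constraints. For the first inclusion, take a point of $\mathcal F$ with count vector $\kappa$. Let $L_\kappa$ be evaluation at its indicators $(v,\eta)$, and let the other functionals be zero. Constraint (6) holds because $v_\gamma=1$ implies that the origin of $\gamma$ is satisfied. The second inclusion is proved in Section 5.

**Corollary 4.** *For equal probabilities and rational data, there is an algorithm with running time $n^{O(\log n\log(nd))}$ times a polynomial in the input length that does the following. Given a rational point $(\bar y,\bar z)$, it either certifies that the point satisfies all blending inequalities, or returns a valid inequality for $\mathcal F$ that the point violates. With coefficient vectors normalized in the $\ell_1$ norm, this violation is at least that of every blending inequality.*

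*Proof.* Compute the $\ell_\infty$ distance from the point to $\mathcal R$ by linear programming. If it is zero, the point lies in $\mathcal B$. Otherwise the dual gives a normalized inequality, valid for $\mathcal R$, whose violation equals this distance. Every blending inequality is valid for $\mathcal R$, so its normalized violation is at most the distance. □

The inequality returned need not be a blending inequality. Hence there is no conflict with Theorem 1.

## 5. Strength of the formulation

### 5.1. Conditioning, tests and ladders

Fix $\kappa$. By (5), under a functional of order $D$ we may replace an affine form in $v$ by an equivalent one inside any product of at most $D$ such forms. The product may also be multiplied by an affine function of $\eta$.

If $L$ has order $D$ and $|S|\le D$, then $L_S(\cdot)=L(v^S\,\cdot)$ is a functional of order $D-|S|$. A functional of order $D$ also has every smaller order, by restriction.

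Say that $L$ *serves* scenario $i$ if $L(v^S(\eta_e-1))\ge0$ for all $e\in E_i$ and all $S$ of size at most its order. The functional $L_S$ serves every scenario that $L$ serves. By (6), it also serves the origin of each full route in $S$. Given weights $w\in\mathbb R^E_+$, say that $L$ *reaches* $a\ge0$ if $a=0$, or if $L$ serves some $i$ with $w(E_i)\ge a$.

We use two operations on weights.

**Lemma 5.** *Let $w\in\mathbb R_+^E$.*

*(i) (Shifting.) If $L$ reaches $a$, there is $w^-\ge\mathbf 0$ such that $w^-(E_j)\ge w(E_j)-a$ for all $j$, and*

$$L(w^\top\eta)\ge aL(1)+L\big((w^-)^\top\eta\big).$$

*(ii) (Capping.) For $\omega\ge0$, let $w^1_e=\min\{w_e,\omega\}$ and $w^2=w-w^1$. Then, for all $j$,*

$$w^1(E_j)\ge\min\{w(E_j),\omega\},\qquad w^2(E_j)\ge w(E_j)-N\omega .$$

*Proof.* For (i), the case $a=0$ is trivial. Otherwise let $L$ serve $i$, with $w(E_i)\ge a$. Obtain $w^-$ by removing the fraction $a/w(E_i)$ of the weight of each element of $E_i$. The removed weight totals $a$, and $L(\eta_e)\ge L(1)$ on $E_i$.

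For (ii), either some element of $E_j$ has weight at least $\omega$, or $w^1$ and $w$ agree on $E_j$. Also, $w^1(E)\le N\omega$. □

A *test* consists of the routes of a set $\Gamma$ from Lemma 2 that end on one fixed wire of $O_\kappa$, divided into *passing* and *failing* routes. Let $s$ and $\bar s$ be the sums of their respective variables. Then $s+\bar s\equiv1$. The origins of the passing routes are the *witnesses* of the test. We also allow the *void* test, which has $s=0$, $\bar s=1$ and no witnesses. For a functional of positive order, $0\le L(s)\le L(1)$.

If $S$ contains a failing route of a test and $|S|$ is less than the order of $L$, then

$$L_S(s)=0. \tag{8}$$

Indeed, $L_S(s)+L_S(\bar s)=L_S(1)$, while $v_\gamma^2=v_\gamma$ gives $L_S(\bar s)\ge L_S(1)$.

**Definition 1.** A *ladder* for weights $w\ge\mathbf 0$ is a sequence of $m$ tests, called *rungs*, with *lengths* $\mu_1,\dots,\mu_m>0$, such that every witness $i$ of rung $j$ satisfies

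$$w(E_i)\ge M_j:=\mu_1+\dots+\mu_j .$$

We put $M_0=0$, and write $s_j$ for the passing sum of rung $j$.

**Proposition 6.** *Consider a ladder with $1\le m\le n^2$ rungs. Every functional of order at least $D(m):=1+3\rho\lceil\log_2m\rceil$ satisfies*

$$L(w^\top\eta)\ge\sum_{j=1}^m\mu_jL(s_j). \tag{9}$$

For an empty ladder, (9) follows from (4). Rungs of length zero that arise below are deleted without comment.

### 5.2. From blending inequalities to ladders

*Proof of Theorem 3, assuming Proposition 6.* A valid inequality for $\mathcal K^\beta$ has a nonnegative coefficient on $y'$, which we absorb into $\beta$. It therefore suffices to consider inequalities

$$\beta^\top y\ge\alpha_0+\sum_{i=1}^n\alpha_i(1-z_i)$$

such that

$$\max_{i\in Z}H_i\ge\alpha_0+\alpha(Z) \tag{10}$$

for every feasible set $Z$ of satisfied scenarios. Take $w$ as in (2). By (7), it is enough to show, for each $\kappa$ and each functional $L$ of order $D^*$, that

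$$L(w^\top\eta)\ge\alpha_0L(1)+\sum_{i=1}^n\alpha_iL(v_{(0,i)}). \tag{11}$$

From now on we use (10) only for sets $Z$ with count vector $\kappa$. By Lemma 2, $\sum_iv_{(0,i)}\equiv\sum_g\kappa_g$. Adding a constant to all $\alpha_i$, $i\geq1$, and adjusting $\alpha_0$, we may assume that these coefficients are positive.

*Writing the right-hand side in terms of tests.* Let $\theta_1<\theta_2<\cdots$ be the distinct values of $\alpha_1,\dots,\alpha_n$, let $\theta_0=0$, and put $C_l=\{i:\alpha_i\ge\theta_l\}$. For each $l$, apply Lemma 2 to an order that lists $C_l$ first, by nondecreasing $H_i$, and then the other scenarios.

For each class $G_g$ and each $r\le\min\{\kappa_g,|C_l\cap G_g|\}$, form a test from the routes ending on the $r$th wire of $G_g$. A route passes if its origin lies in $C_l$. Give this test the *mass* $\theta_l-\theta_{l-1}$. Its *threshold* is the $r$th smallest value of $H_i$ on $C_l\cap G_g$. By Lemma 2(iii), $H_i$ is at least the threshold for each of its witnesses.

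Again by Lemma 2(iii), a route with origin in $C_l\cap G_g$ ends on one of the first $|C_l\cap G_g|$ wires of $G_g$. If it ends outside $O_\kappa$, its $L$-value is zero by Lemma 2(ii) and (4). Hence the values $L(s)$ of the tests for $l$ add up to $\sum_{i\in C_l}L(v_{(0,i)})$.

Number all the tests by nondecreasing threshold $J_j$, and let $\delta_j$ denote their masses. There are at most $n^2$ tests, and

$$\sum_i\alpha_iL(v_{(0,i)})=\sum_j\delta_jL(s_j). \tag{12}$$

*Bounding the cumulative mass.* Let $q$ be the largest, over the classes with $\kappa_g\ge1$, of the $\kappa_g$th smallest value of $H_i$ on $G_g$. For $u\ge q$, form $Z_u$ by choosing in each class the $\kappa_g$ scenarios with the largest $\alpha_i$ among those with $H_i\le u$. Then

$$\sum_{j:J_j\le u}\delta_j=\sum_l(\theta_l-\theta_{l-1})\sum_g\min\big\{\kappa_g,\,|\{i\in C_l\cap G_g:H_i\le u\}|\big\}=\alpha(Z_u)\le u-\alpha_0,$$

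where the last step is (10). Thus $P_j:=\alpha_0+\delta_1+\dots+\delta_j$ satisfies $P_j\le\max\{q,J_j\}$, and $P_0=\alpha_0\le q$.

Put $\mu_j=(P_j-q)^+-(P_{j-1}-q)^+$. Then $0\le\mu_j\le\delta_j$ and $\alpha_0+\sum_j(\delta_j-\mu_j)\le q$. By (12), the right-hand side of (11) is at most

$$qL(1)+\sum_j\mu_jL(s_j). \tag{13}$$

If $\mu_j>0$, then $P_j>q$. Every witness of test $j$ then has $H_i\ge J_j\ge P_j=q+\mu_1+\dots+\mu_j$.

*Removing the quantile.* Apply Lemma 2 once more, ordering all scenarios by nondecreasing $H_i$. In a class $G_g$ that attains $q$, consider the routes $\gamma$ ending on the $\kappa_g$th wire. Their variables sum to $1$ modulo (3), and each $L_{\{\gamma\}}$ reaches $q$.

Shift by $q$. The tests with $\mu_j>0$ form a ladder for the shifted weights, and $L_{\{\gamma\}}$ has order $D^*-1=D(n^2)$. Proposition 6 gives

$$L_{\{\gamma\}}(w^\top\eta)\ge qL_{\{\gamma\}}(1)+\sum_j\mu_jL_{\{\gamma\}}(s_j).$$

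Summing over $\gamma$ shows that $L(w^\top\eta)$ is at least (13). This proves (11). □

**Example 1.** Let five equally likely scenarios have $H=(0,0,1,2,2)$, and let $p=3$. The inequality $y'+(1-z_1)+(1-z_2)\ge2$ is valid, and is not of the form (1). When exactly two scenarios are satisfied, it reads

$$y'\ge(1-z_3)+(1-z_4)+(1-z_5).$$

Order the scenarios as $3,4,5,1,2$, and let a route pass if its origin lies in $\{3,4,5\}$. The right-hand side becomes $s_1+s_2$, with one test for each occupied output wire. Witnesses of the first test have $H_i\ge1$, and those of the second have $H_i\ge2$. This is a ladder with two rungs of length 1. □

### 5.3. Halving an interval

We will place the rungs of a ladder on the positive real line. Suppose that a test, with sums $s(u)$ and $\bar s(u)$, is assigned to each $u>0$ in a piecewise constant manner. Write

$$I(a,b)=\int_a^bs(u)\,du,\qquad \bar I(a,b)=\int_a^b\bar s(u)\,du .$$

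These are affine forms in $v$, and $I(a,b)+\bar I(a,b)\equiv b-a$.

Given $a<b$, let $\lambda=(b-a)/2$. Choose $U$ uniformly in $(a,a+\lambda)$, and put $U'=U+\lambda$. Define

$$\begin{aligned}
A_1&=s(U'), &(a_1,b_1)&=(U',b),\\
A_2&=\bar s(U')s(U), &(a_2,b_2)&=(U,U'),\\
A_3&=\bar s(U')\bar s(U), &(a_3,b_3)&=(a,U).
\end{aligned}$$

Thus we keep the interval just above the higher passing test, or the lowest interval if both tests fail. Each interval has length at most $\lambda$, and $A_1+A_2+A_3$ reduces to 1 modulo (3). The next lemma shows that nothing is lost on average.

**Lemma 7.** *Every functional of order at least 3 satisfies*

$$\mathbb E\sum_{j=1}^3L\big(A_j\,(a_j+I(a_j,b_j))\big)\ \ge\ L\big(a+I(a,b)\big).$$

*Proof.* Modulo (3), the expression $\sum_jA_j(a_j+I(a_j,b_j))-a-I(a,b)$ equals

$$A_1\bar I(U,U')+(A_1+A_2)\bar I(a,U)-(A_2+A_3)I(U',b)-A_3I(U,U').$$

Also modulo (3),

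$$A_1+A_2=s(U)+s(U')\bar s(U),\qquad A_2+A_3=\bar s(U'),\qquad A_3=\bar s(U)-s(U')\bar s(U).$$

The expression therefore equals

$$\begin{aligned}
&\big[s(U)\bar I(a,U)+s(U')\bar I(U,U')\big]-\big[\bar s(U)I(U,U')+\bar s(U')I(U',b)\big]\\
&\qquad+s(U')\bar s(U)\big(\bar I(a,U)+I(U,U')\big).
\end{aligned}$$

The last term is a nonnegative combination of monomials of degree at most 3, so its $L$-value is nonnegative. Each of the two brackets has expectation

$$\frac1\lambda\iint_{\substack{a<u<u'<b\\ u'-u<\lambda}}\bar s(u)\,s(u')\,du\,du' .$$

They cancel, which proves the lemma. □

### 5.4. Proof of the ladder inequality

Lemma 7 halves the length of a ladder. Used alone, it would require an order that grows with the ratios of the rung lengths. We instead halve the *number* of rungs. A binary search first creates a gap at the median rung that is comparable to the length remaining below it. Then $\rho$ halvings, followed by capping, separate the two sides of the gap.

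*Proof of Proposition 6.* We use induction on $m$. For $m=1$, (4)–(6) give

$$L(w^\top\eta)=L(s_1\,w^\top\eta)+L(\bar s_1\,w^\top\eta)\ge\mu_1L(s_1).$$

Let $m\ge2$ and $m'=\lceil m/2\rceil$, so that $D(m)=D(m')+3\rho$. Call rungs $1,\dots,m'$ *lower* and the others *upper*. Each group has at most $m'$ rungs.

*Step 1: creating a gap.* Put $j_0=0$. While $j_l<m'$, let $j_{l+1}$ index a longest rung in $[j_l+1,m']$. This gives $0=j_0<j_1<\dots<j_f=m'$.

Perform a binary search on the tests $j_1,\dots,j_f$, moving up after a passing route and down after a failing one. It uses at most $\lceil\log_2(f+1)\rceil\le\rho$ tests. Expanding $1\equiv s+\bar s$ at each of them writes both sides of (9) as sums over functionals $L_S$ with $|S|\le\rho$. For each such $S$, there is $l\in[0,f]$ with two properties:

- either $l=0$, or $S$ contains a passing route of rung $j_l$;
- either $l=f$, or $S$ contains a failing route of rung $j_{l+1}$.

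It suffices to prove (9) for each $L_S$, whose order is at least $D(m')+2\rho$.

This functional reaches $M_{j_l}$. Shifting by $M_{j_l}$ pays for rungs $1,\dots,j_l$, since $L_S(s_j)\le L_S(1)$. The remaining rungs form a ladder for the shifted weights, which we again call $w$. If $l=f$, only upper rungs remain, and the induction hypothesis applies.

Otherwise, put $\mu=\mu_{j_{l+1}}$. By (8), rung $j_{l+1}$ contributes zero, so we delete it. Each remaining lower rung has length at most $\mu$. Place these rungs consecutively, in their order, on an interval $(0,B]$, where $B\le(m'-1)\mu$. Leave the gap $(B,B+\mu]$, and place the upper rungs consecutively after it. Assign the void test to all other points.

No rung has moved upward from its position in the shifted ladder. Consequently,

$$w(E_i)\ge u\quad\text{for every witness }i\text{ of the test at }u. \tag{14}$$

It remains to prove that $L_S(w^\top\eta)\ge L_S(I(0,\infty))$.

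*Step 2: separating the two groups.* Put $\omega=m'\mu$ and $W=N\omega$. Then $B+\mu\le\omega\le W\le2^\rho\mu$. We prove the following claim by induction on $r\in[0,\rho]$.

> Let $0\le a<b\le W$ with $b-a\le2^r\mu$. Every functional $L'$ of order at least $D(m')+2r$ that reaches $a$ satisfies
> $$L'(w^\top\eta)\ge L'\big(a+I(a,b)+I(W,\infty)\big). \tag{15}$$

The case $r=\rho$, $a=0$, $b=W$, $L'=L_S$ finishes the proof.

Let $r=0$. The interval $(a,b]$ is no longer than the gap, so it cannot meet both groups of rungs.

*Case 1: $a\ge B$.* Only upper rungs meet $(a,b]\cup(W,\infty)$. Give each the length of its intersection with this set. If that length is positive, the cumulative length through the rung is at most its right endpoint minus $a$. By (14), these rungs form a ladder for the weights obtained by shifting by $a$. Lemma 5(i) and the induction hypothesis on the number of rungs give (15).

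*Case 2: $a<B$.* Now $b<B+\mu$, so only lower rungs meet $(a,b]$. Only upper rungs meet $(W,\infty)$. Cap $w$ at $\omega$, obtaining $w=w^1+w^2$.

Since $a<\omega$, Lemma 5(ii) shows that $L'$ reaches $a$ for $w^1$. Since $B\le\omega$, it also shows that (14) holds for $w^1$ on $(0,B]$. Shift $w^1$ by $a$, and apply the induction hypothesis to the lower rungs restricted to $(a,b]$. This gives

$$L'\big((w^1)^\top\eta\big)\ge L'\big(a+I(a,b)\big).$$

A witness of the test at $u>W$ has $w^2(E_i)\ge u-N\omega=u-W$. Thus the upper rungs, restricted to $(W,\infty)$, form a ladder for $w^2$. The induction hypothesis gives

$$L'\big((w^2)^\top\eta\big)\ge L'\big(I(W,\infty)\big).$$

Adding the two inequalities proves (15) for $r=0$.

Now let $r\ge1$, and use the notation of Lemma 7. Each $A_j$ is a sum of monomials $v^{S'}$ with $|S'|\le2$. The corresponding functional $L'_{S'}$ reaches $a_j$. For $j=1,2$, this follows from (14), because $S'$ contains a passing route of the test at $a_j$. For $j=3$, it is inherited from $L'$. The claim for $r-1$ therefore gives

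$$L'\big(A_j\,(w^\top\eta-I(W,\infty))\big)\ge L'\big(A_j\,(a_j+I(a_j,b_j))\big),\qquad j=1,2,3 .$$

Sum over $j$ and take expectations. The left-hand side becomes $L'(w^\top\eta-I(W,\infty))$. The order of $L'$ is at least 3, so Lemma 7 bounds the right-hand side from below by $L'(a+I(a,b))$. This is (15). □

## 6. Blending sets with a general knapsack constraint

Theorem 3 needs some restriction on the probabilities. Any set between $\operatorname{conv}(\mathcal F)$ and $\mathcal B$ projects exactly onto the knapsack polytope in the variables $z$. Such polytopes can have extension complexity $2^{\Omega(\sqrt n)}$ (Pokutta and Van Vyve, 2013).

Many known inequalities, however, use only two consequences of the knapsack constraint. Let $p$ be the largest number of scenarios that can be violated together. Define

$$\mathcal M^\beta=\{(y',z)\in\mathbb R\times\{0,1\}^n:\ y'\ge q_\beta,\ \ y'\ge H_i(1-z_i),\ i\in[1,n]\},$$

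$$\mathcal M^\beta_p=\Big\{(y',z)\in\mathcal M^\beta:\sum_iz_i\le p\Big\}.$$

Inequalities (1) are valid for $\mathcal M^\beta$. The strengthened $(T,\Pi_L)$ inequalities of Küçükyavuz (2012) are derived from the constraints of $\mathcal M_p^\beta$. We capture both families by applying the procedure of Fiorini et al. (2021) to our mixed-integer sets.

Let $\phi$ be a monotone Boolean formula in the variables $1-z_i$ that is true exactly when the knapsack constraint holds. Let $|\phi|$ be its number of leaves. One can take $|\phi|=n^{O(\log n)}$ for arbitrary probabilities (Beimel and Weinreb, 2006). For equal probabilities, expanding an output of the sorting network gives $|\phi|=n^{O(1)}$.

**Theorem 8.** *For arbitrary probabilities, there are polyhedra $\mathcal R_1,\mathcal R_2\supseteq\mathcal F$ with the following properties.*

*(i) $\mathcal R_1$ has an extended formulation of size $O(|\phi|nd)$, and $(\beta^\top y,z)\in\operatorname{conv}(\mathcal M^\beta)$ for all $(y,z)\in\mathcal R_1$ and $\beta\ge\mathbf 0$. In particular, for equal probabilities, a formulation of polynomial size lies between $\operatorname{conv}(\mathcal F)$ and $\mathcal B^{\rm mix}$.*

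*(ii) $\mathcal R_2$ has an extended formulation of size $n^{O(\log n\log(nd))}$, and $(\beta^\top y,z)\in\operatorname{conv}(\mathcal M_p^\beta)$ for all $(y,z)\in\mathcal R_2$ and $\beta\ge\mathbf 0$.*

*Proof.* Let $\mathcal P\subseteq\mathbb R_+^d\times[0,1]^n$ be a polyhedron containing $\mathcal F$. Define $\phi(\mathcal P)$ by replacing each leaf $1-z_i$ with $\mathcal P\cap\{z_i=0\}$, each conjunction with an intersection, and each disjunction with the convex hull of the union.

By induction, the set of a subformula contains every point of $\mathcal F$ at which that subformula is true. All these sets are nonempty and have recession cone $\mathbb R^d_+\times\{\mathbf 0\}$. By Balas (1998), the extension complexity of $\phi(\mathcal P)$ is $O(|\phi|)$ times that of $\mathcal P$.

Fix $\beta$, and set the leaf $1-z_i$ to false exactly when $H_i\ge q_\beta$. This makes $\phi$ false. Suppose that a convex set contains $\mathcal P\cap\{z_i=0\}$ for all these $i$. By induction, it contains the set of every false subformula, and hence contains $\phi(\mathcal P)$.

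For (i), let $\mathcal P$ be the convex hull of $\mathcal F$ with the knapsack constraint omitted. It has the formulation

$$\mathbf 0\le z\le\mathbf 1,\qquad \eta_{tj}\ge1-z_{[j]_t},\qquad \eta_{tj}\ge\eta_{t,j-1}\ \ (j\geq2),\qquad y_t\ge\sum_j\Delta_{tj}\eta_{tj}$$

of size $O(nd)$. To verify this, round all coordinates of $z$ at one uniformly random threshold. The least feasible $y_t$ then has expectation $\sum_j\Delta_{tj}\max_{l\le j}(1-z_{[l]_t})$. For (ii), let $\mathcal P$ be the set $\mathcal R$ of Theorem 3 for the cardinality constraint $\sum_iz_i\le p$.

In both cases, for $(y,z)\in\mathcal P$, the point $(\beta^\top y,z)$ is a convex combination of points with binary $z$ that satisfy $y'\ge H_j(1-z_j)$ for all $j$. In case (ii), they also satisfy the cardinality constraint. If $z_i=0$ and $H_i\ge q_\beta$, all points in this combination have $z_i=0$, and hence $y'\ge q_\beta$. They therefore lie in $\mathcal M^\beta$ in case (i), and in $\mathcal M_p^\beta$ in case (ii). By the preceding paragraph, $\phi(\mathcal P)$ has the required property. □

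## 7. Conclusion

Finding blending proportions is NP-hard, and the blending closure can have exponential extension complexity. For equally likely right-hand-side scenarios, one linear program of quasi-polynomial size is nevertheless at least as strong as this closure. The result covers all facets of all blending sets without loss, and extends to a bounded number of distinct probabilities.

Our results concern complexity. The constants inherited from the sorting network are large, and we do not propose the formulation for computation in its present form. We do not know whether polynomial size is possible in Theorem 3 for equal probabilities, as it is for the strengthened mixing inequalities. The capping step relies on the level variables of right-hand-side uncertainty, so the proof does not cover random constraint matrices.

## References

Abdi, A. and Fukasawa, R. (2016). On the mixing set with a knapsack constraint. *Mathematical Programming*, 157:191–217.

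Ajtai, M., Komlós, J., and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica*, 3:1–19.

Atamtürk, A., Nemhauser, G. L., and Savelsbergh, M. W. P. (2000). The mixed vertex packing problem. *Mathematical Programming*, 89:35–53.

Balas, E. (1998). Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44.

Bazzi, A., Fiorini, S., Huang, S., and Svensson, O. (2018). Small extended formulation for knapsack cover inequalities from monotone circuits. *Theory of Computing*, 14. arXiv:1609.03737.

Beimel, A. and Weinreb, E. (2006). Monotone circuits for monotone weighted threshold functions. *Information Processing Letters*, 97:12–18.

Davarnia, D. and Rahimian, H. (2025). A unifying convexification framework for chance-constrained programs with finite support via bilinear formulations over a simplex. arXiv:2510.15861.

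Fiorini, S., Huynh, T., and Weltge, S. (2021). Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming*, 190:467–482.

Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11.

Göös, M., Jain, R., and Watson, T. (2018). Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269.

Günlük, O. and Pochet, Y. (2001). Mixing mixed-integer inequalities. *Mathematical Programming*, 90:429–457.

Hrubeš, P. (2012). On the nonnegative rank of distance matrices. *Information Processing Letters*, 112:457–461.

Karchmer, M. and Wigderson, A. (1990). Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3:255–265.

Kılınç-Karzan, F., Küçükyavuz, S., and Lee, D. (2022). Joint chance-constrained programs and the intersection of mixing sets through a submodularity lens. *Mathematical Programming*, 195:283–326.

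Küçükyavuz, S. (2012). On mixing sets arising in chance-constrained programming. *Mathematical Programming*, 132:31–56.

Luedtke, J. (2014). A branch-and-cut decomposition algorithm for solving chance-constrained mathematical programs with finite support. *Mathematical Programming*, 146:219–244.

Luedtke, J., Ahmed, S., and Nemhauser, G. (2010). An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming*, 122:247–272.

Martin, R. K. (1991). Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, 10:119–128.

Pokutta, S. and Van Vyve, M. (2013). A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41:347–350.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley, Chichester.

Sen, S. (1992). Relaxations for probabilistically constrained programs with discrete random variables. *Operations Research Letters*, 11:81–86.

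Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430.

Xie, W. and Ahmed, S. (2018). On quantile cuts and their closure for chance constrained optimization problems. *Mathematical Programming*, 172:621–646.

Zhao, M., Huang, K., and Zeng, B. (2017). A polyhedral study on chance constrained program with random right-hand side. *Mathematical Programming*, 166:19–64.
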